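\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cL}{{\mathcal L}}

\begin{document}

\title{A Short Proof of the Entropy Estimate\\ for Multivariate Monotonic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Gao--Wellner bounds on the $L^p$ metric and
bracketing entropies of bounded monotonic functions of $d$ variables. The
brackets come from rounding a function on a fixed list of uniform grids, and the
three regimes $p<d/(d-1)$, $p=d/(d-1)$ and $p>d/(d-1)$ come from one geometric
series. A separate argument removes the logarithmic factor in the critical case,
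as Gao and Wellner conjectured.
\end{abstract}

\section{Introduction}

Entropy bounds for monotonic functions of several variables are a basic tool in
shape constrained estimation. They give rates of convergence for block-decreasing
densities \cite{GW} and in isotonic regression \cite{CGS,HWCS}. Fix $d\ge1$, and
let $\cF_d$ consist of the functions $f:[0,1]^d\to[0,1]$ whose restriction to
each axis-parallel line is monotonic. The direction of monotonicity may vary from
line to line.

Write $N(\eps,\cF_d,\|\cdot\|_p)$ for the least number of closed $L^p$ balls of
radius $\eps$ that cover $\cF_d$. Write $N_{[\,]}(\eps,\cF_d,\|\cdot\|_p)$ for
the least number of brackets
$$[\underline f,\overline f]=\{f:\underline f\le f\le\overline f\text{ everywhere}\},
\qquad \|\overline f-\underline f\|_p\le\eps,$$
that cover it. Such a bracket lies in the ball of radius $\eps$ about any of its
members, so $N\le N_{[\,]}$. Throughout, $|E|$ is the Lebesgue measure of $E$,
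and $c$, $C$ are positive constants that depend only on $p$ and $d$ and may
change at each occurrence.

We give a new proof of the following theorem.

\begin{theorem}[Gao and Wellner \cite{GW}]\label{main}
Let $1\le p<\infty$ and $\alpha=\max\{d,(d-1)p\}$. For $0<\eps<1/2$,
$$
c\eps^{-\alpha}\le\log N(\eps,\cF_d,\|\cdot\|_p)
\le\log N_{[\,]}(\eps,\cF_d,\|\cdot\|_p)\le
\begin{cases}
C\eps^{-\alpha},&(d-1)p\ne d,\\
C\eps^{-d}(\log1/\eps)^{1+d/p},&(d-1)p=d.
\end{cases}
$$
\end{theorem}

The statement in \cite{GW} leaves implicit the range of $\eps$ (note that $N=1$
for $\eps\ge1/2$) and the dependence of the constants on the fixed dimension,
which is present in the proof there as well.

\begin{remark}
Gao and Wellner conjectured that the logarithmic factor is unnecessary. Their
Theorem 4.1 addresses the metric entropy when $d>2$, and leaves open the metric
entropy when $d=p=2$ and the bracketing entropy in every critical case. We prove
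the conjecture in Theorem~\ref{sharp}. We know of no earlier proof; the bound
$\eps^{-2}(\log1/\eps)^2$ for $d=p=2$ is still the one quoted in \cite{Bandits}.
This refinement is not used in the proof of Theorem~\ref{main}.
\end{remark}

The case $d=1$ is classical \cite[Theorem 2.7.5]{VW}. For $d\ge2$, the only
earlier proof of the full theorem that we know is the original one. It builds a
dyadic partition adapted to each $f$ by a stopping rule, and counts both the
possible partitions and the possible values on them. The width and the number of
the brackets are then each estimated in three cases. Our proof has no stopping
rule and no partition depending on $f$. For each $k$ we record $f$ to $k$ binary
digits on one uniform grid, and we count these records separately, ignoring all
relations between them.

Several ingredients are borrowed. The lower bound merges the two constructions of
\cite[\S2]{GW} and uses the usual Gilbert--Varshamov count. Counting large
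increments along grid lines, as in Lemma~\ref{width}, is also done in
\cite[\S3.2]{GW}, and level sets appear in \cite[\S4]{GW}. Lemma~\ref{count} is a
variant of the staircase count familiar from the study of lower layers and of
multidimensional partitions; see \cite[\S8.3]{Dudley} and \cite{MS}. Sharing an
error budget among dyadic scales is a standard device in entropy estimates. What
we add is that fixed grids, one for each precision, already give the whole
theorem.

Sections 2 and 3 contain the lower and the upper bound. Together they prove
Theorem~\ref{main} for every $d\ge1$, without using any result from the works
cited. Section 4 removes the logarithm.

\section{Lower bound}

One family of step functions gives both exponents.

\begin{proposition}\label{lower}
For $0<\eps<1/2$, we have $\log N(\eps,\cF_d,\|\cdot\|_p)\ge c\eps^{-\alpha}$.
\end{proposition}

\begin{proof}
The constant functions $0$ and $1$ show that $N\ge2$, so we may assume
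$\eps\le1/(8d)$. Let $m\ge1$ be an integer, let $h\in\{1,m\}$, and suppose that
\begin{equation}\label{sep}
(2\eps)^p\le \frac{h^{1-p}}{4dm}.
\end{equation}
Partition $[0,1]$ into $m$ equal intervals. Their products are $m^d$ cubes,
indexed in the natural order by $k\in\{0,\dots,m-1\}^d$. Put
$|k|=k_1+\dots+k_d$. The set $\{0,\dots,dm-1\}$ splits into $dm/h$ blocks of $h$
consecutive integers. So for some integer $s$, the set
$A=\{k:s\le|k|<s+h\}$ has $M\ge hm^{d-1}/d$ elements. For
$\sigma\in\{0,1\}^A$, define $f_\sigma$ on cube $k$ by
$$
f_\sigma=\begin{cases}
0,&|k|<s,\\
(|k|-s+\sigma_k)/h,&k\in A,\\
1,&|k|\ge s+h.
\end{cases}
$$
A step to the next cube along an axis raises $|k|$ by one, so $f_\sigma$ is
non-decreasing in each variable. Moreover,
$\|f_\sigma-f_\tau\|_p^p=h^{-p}m^{-d}H(\sigma,\tau)$, where $H$ is the Hamming
distance.

If $f_\sigma$ and $f_\tau$ lie in one ball of radius $\eps$, then (\ref{sep})
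gives $H(\sigma,\tau)\le M/4$. A ball containing $f_\sigma$ therefore contains at
most
$$\sum_\tau2^{M/4-H(\sigma,\tau)}=2^{M/4}(3/2)^M\le(9/5)^M$$
of these $2^M$ functions. Hence $\log N\ge M\log(10/9)\ge chm^{d-1}$. The choices
$$
h=m=\Big\lfloor\frac1{8d\eps}\Big\rfloor
\qquad\text{and}\qquad
h=1,\quad m=\Big\lfloor\frac{(2\eps)^{-p}}{4d}\Big\rfloor
$$
both satisfy (\ref{sep}). They give $c\eps^{-d}$ and $c\eps^{-(d-1)p}$,
respectively.
\end{proof}

\section{Upper bound}

The remaining half of Theorem~\ref{main} is the next statement.

\begin{proposition}\label{upper}
For $0<\eps<1/2$, the entropy $\log N_{[\,]}(\eps,\cF_d,\|\cdot\|_p)$ is at most
$C\eps^{-\alpha}$ if $(d-1)p\ne d$, and at most
$C\eps^{-d}(\log1/\eps)^{1+d/p}$ if $(d-1)p=d$.
\end{proposition}

\subsection{Construction}

For integers $1\le h\le m$, the \emph{$(h,m)$-table} of $f\in\cF_d$ is the array
$$\lfloor hf(x)\rfloor,\qquad x\in\{0,1/m,\dots,1\}^d.$$
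Its entries lie in $\{0,\dots,h\}$ and are monotonic along every grid line.

Fix $n\ge1$ and integers $m_k\ge2^k$, $1\le k\le n$, to be chosen in \S3.4. Put
two functions in the same \emph{class} if their $(2^k,m_k)$-tables agree for all
$k$. We shall enclose each class in one bracket.

\subsection{Width of the brackets}

\begin{lemma}\label{width}
For each $(h,m)$-table there is a set $E$ with $|E|\le Ch/m$ such that any
$f,g\in\cF_d$ with this table satisfy $|f-g|\le1/h$ outside $E$.
\end{lemma}

\begin{proof}
Let $E$ be the union of the closed grid cubes on whose vertices the table is not
constant. Each such cube has an edge along which the table changes. Each of the
$d(m+1)^{d-1}$ grid lines contains at most $h$ such edges, and an edge belongs to
at most $2^{d-1}$ cubes. Thus $|E|\le Chm^{d-1}m^{-d}$.

By monotonicity in one variable at a time, a function in $\cF_d$ attains its
maximum and minimum over a cube at vertices. So if the table equals $j$ at all
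vertices of a cube, then $f$ and $g$ both map that cube into $[j/h,(j+1)/h)$.
\end{proof}

(Taking $m=h^2\to\infty$ in this proof shows that every $f\in\cF_d$ is Riemann
integrable, and in particular Lebesgue measurable.)

Fix a class and a member $g$ of it. Let $E_1,\dots,E_n$ be the sets attached to
its $n$ tables, and put
$$W=\max\Big\{2^{-n},\ \max_{1\le k\le n}2^{1-k}1_{E_k}\Big\}.$$
Every $f$ in the class satisfies $|f-g|\le W$. Indeed, if $x$ is in no $E_k$,
then $|f(x)-g(x)|\le2^{-n}$. Otherwise let $k$ be the first index with
$x\in E_k$. Then $|f(x)-g(x)|\le2^{1-k}$, because either $k=1$ or
$x\notin E_{k-1}$. So the class lies in the bracket $[g-W,g+W]$, and
\begin{equation}\label{W}
\|W\|_p^p\le2^{-np}+\sum_{k=1}^n2^{(1-k)p}|E_k|
\le2^{-np}+C\sum_{k=1}^n\frac{2^{k(1-p)}}{m_k}.
\end{equation}

\subsection{Number of brackets}

\begin{lemma}\label{count}
The logarithm of the number of $(h,m)$-tables is at most $Chm^{d-1}$ if $d\ge2$,
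and at most $h\log(6em/h)$ if $d=1$.
\end{lemma}

\begin{proof}
For $d=1$ a table is a monotonic sequence, and there are at most
$2\binom{m+1+h}{h}\le(6em/h)^h$ of these.

Let $d\ge2$ and $r=m+1$. Fix the last $d-2$ coordinates and a level
$j\in\{1,\dots,h\}$, and mark the entries that are at least $j$. This gives an
$r\times r$ matrix of zeros and ones with monotonic rows and columns. The table
is determined by these $hr^{d-2}$ matrices.

Such a matrix is determined by its first column and its row sums
$s_1,\dots,s_r$. Put $s_0=0$. Since $s_1\le r$ and each column changes value at
most once, $\sum_{i=1}^r|s_i-s_{i-1}|\le2r$. There are at most $2^r$ choices for
the first column, $2^r$ for the signs of these increments, and
$\binom{3r}{r}\le8^r$ for their absolute values. So there are at most $32^r$
matrices, and at most $32^{hr^{d-1}}$ tables.
\end{proof}

\subsection{Proof of Proposition \ref{upper}}

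Set
$$
\theta=1-\frac{(d-1)p}{d},\qquad
S=\sum_{k=1}^n2^{k\theta},\qquad
m_k=\big\lceil S\,2^{np-kp/d}\big\rceil .
$$
As $S\ge2^{k\theta}$, the number being rounded is at least
$2^{k+(n-k)p}\ge2^k$. So $m_k\ge2^k$, and rounding costs at most a factor $2$.
By (\ref{W}),
$$\|W\|_p^p\le2^{-np}+C\,2^{-np}S^{-1}\sum_{k=1}^n2^{k\theta}\le C2^{-np},$$
so all the brackets have width at most $C2^{-n}$.

The number $R$ of classes is at most the product over $k$ of the numbers of
$(2^k,m_k)$-tables. For $d\ge2$, Lemma~\ref{count} gives
$$
\log R\le C\sum_{k=1}^n2^km_k^{d-1}
\le CS^{d-1}2^{n(d-1)p}\sum_{k=1}^n2^{k\theta}
=CS^d\,2^{n(d-1)p}.
$$
The geometric sum $S$ is at most $C2^{n\theta}$, $n$ or $C$, according as
$\theta$ is positive, zero or negative. Therefore
$$
\log R\le\begin{cases}
C2^{nd},&(d-1)p<d,\\
C2^{nd}n^d,&(d-1)p=d,\\
C2^{n(d-1)p},&(d-1)p>d.
\end{cases}
$$
The first line also holds for $d=1$. In that case $S\le2^{n+1}$ and
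$m_k/2^k\le2^{(n-k)(p+1)+2}$, so Lemma~\ref{count} gives
$\log R\le C\sum_{k=1}^n2^k(n-k+1)\le C2^n$.

Finally, take the least $n\ge1$ for which the bound on the width is at most
$\eps$. Then $2^n\le C/\eps$ and $n\le C\log1/\eps$. Since $d=1+d/p$ when
$(d-1)p=d$, this proves Proposition~\ref{upper}, and with it
Theorem~\ref{main}.\qed

\section{Critical case}

We now go beyond Theorem~\ref{main} and show that its lower bound always has the
right order.

\begin{theorem}\label{sharp}
If $(d-1)p=d$, then $\log N_{[\,]}(\eps,\cF_d,\|\cdot\|_p)\le C\eps^{-d}$ for
$0<\eps<1/2$.
\end{theorem}

Here we do use adaptive subdivision, as in Birman and Solomjak \cite{BS} and in
\cite{GW}, together with a tree code in the spirit of \cite{CDDD}. The gain comes
from counting the cubes of all sizes at once. The lemma that does this is an
analogue of the weak-$\ell^1$ estimate of \cite{CDPX} for Haar coefficients of
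functions of bounded variation. Related weak-type estimates are proved by
restriction to lines in \cite{BSVY}.

In this section $d\ge2$, and dyadic cubes and intervals are closed. We write
$\ell(Q)$ for the side-length of $Q$, and $\omega(f,A)=\sup_Af-\inf_Af$.

\begin{lemma}\label{weak}
For $f\in\cF_d$ and $t>0$, at most $C/t$ dyadic cubes $Q\subset[0,1]^d$ satisfy
$\ell(Q)^{d-1}\omega(f,Q)>t$.
\end{lemma}

\begin{proof}
Call these cubes \emph{heavy}. Extend $f$ to $[-1,2]^d$ by replacing each
coordinate with the nearest point of $[0,1]$; this preserves monotonicity. By a
\emph{line} we mean an axis-parallel segment crossing $[-1,2]^d$. Let $\nu$ be
the measure on lines given by $(d-1)$-dimensional Lebesgue measure in each of the
$d$ directions. Its total mass is $d3^{d-1}$. All sets below are measurable,
because the observation after Lemma~\ref{width} applies to every axis-parallel
section of $f$.

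Call a dyadic interval $I$ on a line \emph{steep} if $|I|\le1$ and
$|I|^{d-1}\omega(f,I)>t/(3d)$. Steep intervals cannot be arbitrarily short, so
each contains a minimal one. On a given line the minimal steep intervals $J$ have
disjoint interiors. Summing a geometric series over the dyadic intervals that
contain each $J$, we obtain on every line
\begin{equation}\label{line}
\sum_{I\text{ steep}}|I|^{1-d}\le2\sum_J|J|^{1-d}
\le\frac{6d}t\sum_J\omega(f,J)\le\frac{6d}t .
\end{equation}

Let $Q$ be heavy, with side-length $\ell$, and let $Q^*$ be the concentric cube
of side-length $3\ell$. Start at a vertex where $f$ attains $\max_Qf$. By
monotonicity, we can move the first coordinate by any amount up to $\ell$, in at
least one of the two directions, without decreasing $f$. From each point so
reached we can do the same with the second coordinate, and so on. By Fubini's
theorem, $f\ge\max_Qf$ on a subset of $Q^*$ of measure at least $\ell^d$. The
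same holds for $f\le\min_Qf$. Thus independent uniform points $X,Y\in Q^*$
satisfy
$$P\big(f(X)-f(Y)\ge\omega(f,Q)\big)\ge9^{-d}.$$

Pass from $X$ to $Y$ by changing the coordinates one at a time, and let $L_i$ be
the line used at step $i$. It is uniformly distributed among the lines of
direction $i$ that meet $Q^*$, a set of measure $(3\ell)^{d-1}$. On the event
above, some step $i$ changes $f$ by at least $\omega(f,Q)/d$. One of the three
dyadic intervals of length $\ell$ that make up $L_i\cap Q^*$ is then steep. So if
$\cL_Q$ is the set of lines carrying a steep interval of length $\ell$ inside
$Q^*$, we have
$$9^{-d}\le\sum_{i=1}^dP(L_i\in\cL_Q)\le\ell^{1-d}\nu(\cL_Q).$$

An interval of length $\ell$ lies in $Q^*$ for at most $4^d$ dyadic cubes $Q$ of
side-length $\ell$. Summing over the heavy cubes and using (\ref{line}), we get
$$
9^{-d}\,\#\{Q\text{ heavy}\}
\le\int\sum_{Q\text{ heavy}}\ell(Q)^{1-d}1_{\cL_Q}\,d\nu
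\le d3^{d-1}\cdot4^d\cdot\frac{6d}t ,
$$
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Fix an integer $m\ge1$ and $f\in\cF_d$. For a dyadic cube $Q\subset[0,1]^d$, put
$\delta_Q=\ell(Q)^{1-d}/m$ and
$$
u_Q=\Big\lfloor\frac{\min_Qf}{\delta_Q}\Big\rfloor,\qquad
v_Q=\Big\lceil\frac{\max_Qf}{\delta_Q}\Big\rceil,\qquad
\gamma_Q=v_Q-u_Q.
$$
If $\gamma_Q\ge r\ge3$, then $m\,\ell(Q)^{d-1}\omega(f,Q)>r-2\ge r/3$. So by
Lemma~\ref{weak},
\begin{equation}\label{tail}
\#\{Q:\gamma_Q\ge r\}\le Cm/r\qquad(r\ge3).
\end{equation}

Starting from $[0,1]^d$, split a cube into its $2^d$ children whenever
$\gamma_Q\ge3$. By (\ref{tail}) this process stops, with at most $Cm$ final
cubes. On each final cube set $\underline f=u_Q\delta_Q$ and
$\overline f=v_Q\delta_Q$, assigning shared boundary points by any fixed rule.
Then $\underline f\le f\le\overline f$. Since $(d-1)p=d$,
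$$
\|\overline f-\underline f\|_p^p\le\sum_{Q\text{ final}}(2\delta_Q)^p\ell(Q)^d
=\sum_{Q\text{ final}}(2/m)^p\le Cm^{1-p}=Cm^{-p/d}.
$$

To count these brackets, write down the labels $u_Q,v_Q$ of the cubes that occur,
generation by generation. The labels of $[0,1]^d$ lie in $\{0,\dots,m\}$. If $Q$
is split, the labels of its children lie between $\lfloor2^{1-d}u_Q\rfloor$ and
$\lceil2^{1-d}v_Q\rceil$. This range contains at most
$\gamma_Q/2+3\le2\gamma_Q$ integers, so we use $\lceil\log_2(2\gamma_Q)\rceil$
bits for each of these labels. A reader who has decoded $u_Q$ and $v_Q$ knows
whether $Q$ is split and how to read the labels of its children. The resulting
string therefore determines the bracket. By (\ref{tail}), its length is at most
$$
Cm+C\sum_{Q:\,\gamma_Q\ge3}\log\gamma_Q
\le Cm+C\sum_{j\ge0}(j+1)\,\#\{Q:\gamma_Q\ge3\cdot2^j\}\le Cm.
$$
Hence $\log N_{[\,]}(Cm^{-1/d},\cF_d,\|\cdot\|_p)\le Cm$ for every $m\ge1$.
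Taking $m=\lceil(C/\eps)^d\rceil$ completes the proof.
\end{proof}

\end{document}
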